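# Memory-Blind Scheduling for Remote Inference under Two-Way Delay: A 1/(2+e) Guarantee on the Inference Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much a remote inference system can lose by ignoring the memory of its two-way delay. The transmitter selects packets from a buffer and waits for each acknowledgment. Performance is measured by the inference gain, the reduction in error relative to having no data. This gain is a nonnegative, possibly non-monotonic function of the Age of Information (AoI) that tends to zero at large ages. We show that a policy optimized for IID delay can lose an unbounded factor on a two-state channel. In contrast, a different index policy, with a constant buffer position and no knowledge of the memory, secures a fraction $1/(2+e)$ of the optimal gain for every stationary ergodic delay process with finite mean. The guarantee holds even against a clairvoyant scheduler with a playout buffer, and for that benchmark it is the best possible among memory-blind policies. Against the optimal causal scheduler without a playout buffer, the worst-case factor lies between $1+2\sqrt e\approx4.30$ and $2+e\approx4.72$. It equals $2$ in the generate-at-will model.

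**Index Terms**—Remote Inference, Age of Information, Delay with Memory, Two-way Delay, Robust Scheduling, Prophet Inequality.

## I. Introduction

A flow that moves between terrestrial and satellite routes sees delays that are both variable and correlated. A histogram of these delays is easy to collect. A model of their memory is harder to obtain, since the delay regimes must be identified, their transitions estimated, and the current regime reported to the transmitter. Before building such a mechanism, a designer would like to know how much it can be worth.

In remote inference, the effect of delay is captured by the Age of Information (AoI). Optimal waiting under Markovian transmission times and non-decreasing age penalties was characterized in [5], and random two-way delay was treated in [6]. Shisher, Sun, and Hou [3], [4] showed that the inference error need not be monotonic in the AoI. They introduced the selection-from-buffer model and obtained an optimal index policy for IID delay.

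The closest work to this paper is that of Ari, Shisher, Uysal, and Sun [1], extended to variable packet lengths in [2]. They solved the problem for Markovian two-way delay, where both the index and the buffer position depend on the channel state. In one simulated example, this adaptation improves the error by up to 13% over a policy designed for IID delay. Neither paper bounds the benefit in general. One might expect it to grow with the number of states, because each state can require a different buffer position to reach a narrow range of useful ages.

Related comparisons concern other models. Waiting rules that ignore the state of the source are evaluated numerically in [7]. A 4-approximation under arbitrary feedback delay is proved in [8] for the linear age over an IID erasure channel. In stochastic optimization, the loss from assuming independence is called the price of correlations [9]. We know of no worst-case bound on the value of delay memory for non-monotonic age functions.

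The technical contributions of this paper are as follows.

- We construct an index-based threshold policy that uses only the marginal law of the transmission delay and the mean round-trip time. For stationary ergodic delays with finite mean, and any nonnegative gain function that tends to zero at large ages, it is within a factor $2+e$ of a clairvoyant scheduler with a playout buffer. The factor improves toward $3$ as the jitter becomes small relative to the round-trip time (Theorem 1). The main tool is a maximal inequality for random shifts (Lemma 1).
- For that benchmark, no memory-blind policy has a better worst-case factor. Without the playout buffer, the channel state alone can be worth a factor approaching $1+2\sqrt e$. With a buffer of size one, the worst-case factor is exactly $2$ (Theorem 2).
- The policy optimized for IID delay has no constant-factor guarantee, even with two channel states (Theorem 3).

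## II. System Model and Problem Formulation

We use the discrete-time model of [1]. Packet $i=0,1,\ldots$ is submitted at slot $S_i$, with $S_0=0$. It carries the sample $X_{S_i-b_i}$, where $b_i\in\mathcal B=\{0,\ldots,B-1\}$ is its buffer position. It is delivered at $D_i=S_i+T_i$, and its acknowledgment (ACK) returns at $A_i=D_i+F_i$. The next submission occurs at $S_{i+1}=A_i+\tau_i$, where $\tau_i\ge0$ is a waiting time. The AoI starts from a fixed positive value and satisfies
$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}.$$

The delays $(T_i,F_i)$ are positive integers. They form a stationary ergodic sequence that the scheduler does not influence. Let $(T,F)$ have their common law, and let $T_{\min}$ be the smallest possible value of $T$. Define the mean round-trip time and the *jitter ratio* by
$$\mu=\mathbb E[T+F]<\infty,\qquad \theta=\frac{\mathbb E[T-T_{\min}]}{\mu}\in[0,1).$$
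The main example is the Markov channel of [1] in steady state. There, a finite ergodic chain $c_i$ determines the laws of $T_i$ and $F_i$, and the $i$-th ACK reports $c_i$.

Let $h(\delta)$ be the error in inferring the target $Y_t$ from $X_{t-\delta}$, and let $h_\infty$ be the error without data. The *inference gain* at age $\delta$ is
$$r(\delta)=h_\infty-h(\delta).$$
For Bayes predictors, $r(\delta)$ is the explained variance under quadratic loss and the mutual information under logarithmic loss; see [3]. We assume that $r\ge0$ and $r(\delta)\to0$ as $\delta\to\infty$. To exclude a trivial case, we also assume that $r(\delta)>0$ for some $\delta\ge T_{\min}$. The gain of a policy $\pi$ is
$$G(\pi)=\liminf_{t\to\infty}\frac1t\,\mathbb E_\pi\Big[\sum_{s=0}^{t-1}r(\Delta(s))\Big].$$

We compare the suprema of $G$ over three classes.

- **Memory-blind policies ($G_{\rm bl}$).** The buffer position is constant, and $\tau_i$ is a fixed function of $\Delta(A_i)$. The optimal policies for IID delay in [3], [4] have this form.
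- **Causal policies ($G_{\rm opt}$).** All past observations may be used, including the reported states. On a Markov channel, $G_{\rm opt}=h_\infty-h_{opt}$, where $h_{opt}$ is the optimal error of [1].
- **Clairvoyant schedules with a playout buffer ($G_{\rm cl}$).** All delays are known in advance. The receiver acknowledges each packet on delivery. It may then discard the packet or activate it once, at a slot $P_i\ge D_i$, provided that the total buffering $b_i+P_i-D_i$ is at most $B-1$. At most one packet is activated per slot, and $\Delta(t)$ is the age of the last activated packet.

Clearly $G_{\rm bl}\le G_{\rm opt}\le G_{\rm cl}$. The problem is to determine how far apart these values can be.

Without a playout buffer, packet $i$ earns
$$R_i=\sum_{k=0}^{F_i+\tau_i+T_{i+1}-1}r(b_i+T_i+k).$$
For the stationary policies and bounded delays in our examples, the ergodic theorem gives
$$G(\pi)=\frac{\mathbb E[R_i]}{\mu+\mathbb E[\tau_i]}.\tag{1}$$
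These examples use finitely supported functions $r$. Every such function arises from an inference problem with quadratic loss: take $X_t$ IID standard Gaussian and $Y_t=\sum_\delta\sqrt{r(\delta)}\,X_{t-\delta}$.

We compare gains because ratios of errors are unbounded for a simple reason. Let $B=2$, $F=1$, and $T_i=c_i\in\{1,2\}$, with switching probability $\varepsilon\le1/2$. Let $h=0$ on $\{2,3,4\}$ and $h=1$ elsewhere. Zero waiting with $b_{i+1}=2-c_i$ has error $O(\varepsilon)$. With a constant buffer position, each packet has at most three error-free slots, and it has an erroneous slot with probability at least $1/4$. The error is then at least $1/13$.

## III. Memory-Blind Scheduling Policy

For $\rho>0$, define the *surplus* at age $\delta$ by
$$W_\rho(\delta)=\sup_{\nu\ge0}\sum_{k=0}^{\nu-1}\big(r(\delta+k)-\rho\big).$$
This function is nonnegative and finitely supported. Consider the equation
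$$\max_{b\in\mathcal B}\mathbb E[W_\rho(b+T)]=\rho\mu.\tag{2}$$
Its left side is finite, convex, and non-increasing in $\rho$. It is positive for small $\rho$ and zero for $\rho\ge\max r$. Hence (2) has a unique positive root, which can be found by bisection. From now on, $\rho$ denotes this root and $b^*$ a maximizer in (2).

The proposed policy $\pi_0$ uses $b_i=b^*$ for all $i$, together with
$$S_{i+1}=\min\{t\ge A_i:\gamma_0(\Delta(t))\ge h_\infty-\rho\},\qquad
\gamma_0(\delta)=\inf_{\nu\ge1}\frac1\nu\sum_{k=0}^{\nu-1}h(\delta+k).\tag{3}$$
The function $\gamma_0$ is the index of [1], [3] with the next transmission delay set to zero. Thus, $\pi_0$ never relies on a late successor to keep the current packet in use.

Let $\omega(\theta)$ be the unique solution in $[1,e)$ of
$$\omega\ln\omega-\omega+1=\theta.$$

**Theorem 1.** *Under the assumptions of Section II,*
$$\rho\le G(\pi_0)\le G_{\rm opt}\le G_{\rm cl}\le\big(2+\omega(\theta)\big)\rho<(2+e)\rho.$$
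*If $B=1$ or $h$ is non-decreasing, then $G_{\rm cl}\le2\rho$.*

The proof rests on the following inequality.

**Lemma 1.** *Let $f:\{0,1,\ldots\}\to[0,\infty)$ be bounded, with $f(x+1)\le f(x)+1$ for all $x$. Let $Z$ be a nonnegative integer random variable with finite mean, and put $m=\max_{b\in\mathcal B}\mathbb E[f(b+Z)]$. For every $\kappa\in(0,1]$,*
$$\mathbb E\Big[\max_{b\in\mathcal B}f(b+Z)\Big]\le m+\frac{(e^\kappa-1)m+\mathbb E[Z]}{\kappa}.$$
*In particular, the left side is at most $em+\mathbb E[Z]$.*

*Proof.* See Appendix A.

*Proof sketch of Theorem 1.* Under $\pi_0$, packet $i$ earns at least $W_\rho(b^*+T_i)+\rho\tau_i$, whatever the next delay is. Equation (2) then gives $G(\pi_0)\ge\rho$. A clairvoyant schedule earns at most $\rho$ per slot plus $\max_bW_\rho(b+T_i)$ per packet. Lemma 1 bounds the mean of this maximum. The details are in Appendix B. ∎

Splitting a reward into a threshold and a surplus is standard in prophet inequalities [10]. The exponential weights in the proof of Lemma 1 resemble those used for randomized ski rental [11]. What makes them applicable here is that the surplus rises by at most $\rho$ per slot, however irregular $h$ is. A packet that arrives too fresh can be allowed to age, so one buffer position serves many delay values.

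Theorem 1 also limits the effect of memory on the optimum itself. Two channels with the same law of $T$ and the same $\mu$ have the same $\rho$. Their optimal gains therefore differ by a factor of at most $2+\omega(\theta)$, in either direction.

Appendix B further shows that $G_{\rm cl}\le(2+\omega(\theta))G_{\rm bl}$ holds for every bounded $r\ge0$, without the condition $r(\delta)\to0$. This covers every bounded $h$, as in [1], with $h_\infty$ replaced by $\sup h$.

We next show how much of the factor is unavoidable.

**Theorem 2.** *Fix $\theta\in(0,1)$. Each statement below holds along some sequence of finite-state Markov channels, buffer sizes, and finitely supported gain functions. In (i) and (ii), the jitter ratios tend to $\theta$.*

1. *(i) $G_{\rm cl}/G_{\rm bl}\to2+\omega(\theta)$.*
2. *(ii) $\liminf G_{\rm opt}/G_{\rm bl}\ge\ell(\theta)$, where*
$$\ell(\theta)=\begin{cases}2+\omega(\theta)-\theta,&\theta\le1-\sqrt e/2,\\ \theta+2\sqrt e,&\theta>1-\sqrt e/2.\end{cases}$$
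3. *(iii) $B=1$ and $G_{\rm opt}/G_{\rm bl}\to2$.*

*Proof.* See Appendix C.

By part (i), $\pi_0$ has the best worst-case ratio to $G_{\rm cl}$ among memory-blind policies, and $\sup G_{\rm cl}/G_{\rm bl}=2+e$. In the model of [1], which has no playout buffer,
$$1+2\sqrt e\le\sup\frac{G_{\rm opt}}{G_{\rm bl}}\le2+e.\tag{4}$$
We do not determine the exact value in (4). For small jitter, the lower and upper factors are both $3+\sqrt{2\theta}+O(\theta)$.

Finally, consider the usual way of ignoring memory, which is to use the policy that would be best if the delays were IID.

**Theorem 3.** *Let $n\ge9$, $B=1$, and $F=1$. Let the channel have two states, with transmission delays $1$ and $n+1$, and with transition probabilities $p_{12}=p_{21}=\alpha/2$. Let $r(1)=4/n$, $r(n)=1$, and $r=0$ elsewhere. For IID delay ($\alpha=1$), zero waiting is the unique best memory-blind policy. For $\alpha=2/n$, its gain is less than $(10/n)\,G_{\rm bl}$.*

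*Proof.* See Appendix D.

## IV. Numerical Results

The values in this section are evaluations of the formulas above. The table compares the factor in Theorem 1 with the lower bound for causal policies.

| Jitter ratio $\theta$ | $\to0$ | $0.1$ | $0.5$ | $\to1$ |
|---|---|---|---|---|
| $2+\omega(\theta)$, sharp for $G_{\rm cl}/G_{\rm bl}$ | 3 | 3.479 | 4.156 | 4.718 |
| $\ell(\theta)$, lower bound on the worst-case $G_{\rm opt}/G_{\rm bl}$ | 3 | 3.379 | 3.797 | 4.297 |

For the example of Theorem 3, equation (2) gives $\rho=(n+4)/(2n(n+2))$. Take $n=100$. The policy designed for IID delay earns $5.19\times10^{-3}$ at $\alpha=1$, but only $4.81\times10^{-4}$ at $\alpha=0.02$. The policy $\pi_0$ earns at least $5.09\times10^{-3}$ for every $\alpha\in(0,2)$. It gives up less than 2% on the IID channel and earns more than ten times as much on the persistent one.

## V. Conclusion

We studied the worst-case value of delay memory in stop-and-wait remote inference with stationary ergodic delays. Designing for independent delays can forfeit almost all of the inference gain. Setting the next delay to zero in the index, and choosing the threshold and buffer position by (2), limits the loss to a factor of $2+e$. This factor is sharp against clairvoyant scheduling with a playout buffer. Closing the remaining gap in (4) is open.

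## Appendix A: Proof of Lemma 1

We dominate the maximum over shifts by a weighted sum of fixed shifts plus a linear term. Define
$$g(x)=\min\{f(x),x\},\qquad K(x)=\max\Big\{\frac x\kappa,\ \max_{b\in\mathcal B}g(x+b)\Big\},\qquad N(x)=\kappa K(x)-x.$$
The difference $f(x+b)-f(x)$ is at most $f(x+b)$ and at most $b$, so it is at most $g(x+b)$. Hence
$$\max_{b\in\mathcal B}f(x+b)\le f(x)+K(x)=f(x)+\frac{N(x)+x}{\kappa}.$$
Since $\mathbb E[f(Z)]\le m$, it suffices to prove
$$\mathbb E[N(Z)]\le(e^\kappa-1)m.\tag{5}$$

The function $K$ is non-decreasing. Indeed, $g(x)\le x/\kappa$, and each term $g(x+b)$ with $b\ge1$ also appears in $K(x+1)$. Moreover, $g(x+1)\le g(x)+1$ implies $K(x+1)-K(x)\le1/\kappa$. Thus $N$ is nonnegative and non-increasing. It vanishes for large $x$ because $f$ is bounded. If $N(0)=0$, then (5) is trivial, so assume $N(0)>0$. Then $K>0$ everywhere.

Put
$$z_x=\frac{N(x)}{K(x)}=\kappa-\frac{x}{K(x)}\in[0,\kappa],\qquad\lambda_x=e^{z_x}-e^{z_{x+1}}.$$
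With $\eta_x=K(x+1)-K(x)\in[0,1/\kappa]$, we have
$$K(x)(z_x-z_{x+1})=\frac{(x+1)K(x)}{K(x+1)}-x=1-\eta_x(\kappa-z_{x+1})\ge0.\tag{6}$$
Therefore the weights $\lambda_x$ are nonnegative. Only finitely many are nonzero, and $\sum_{u\ge x}\lambda_u=e^{z_x}-1$. Their total is $e^\kappa-1$.

Define
$$C(x)=\sum_{u\ge x}\lambda_u\big(K(u)-u+x\big).$$
Convexity gives $\lambda_x\ge e^{z_{x+1}}(z_x-z_{x+1})$. Together with (6), this yields
$$\begin{aligned}
C(x)-C(x+1)&=\lambda_xK(x)-\big(e^{z_{x+1}}-1\big)\\
&\ge1-\eta_x\,e^{z_{x+1}}(\kappa-z_{x+1})\\
&\ge1-\eta_x\kappa=N(x)-N(x+1).
\end{aligned}$$
The last inequality holds because $e^y(\kappa-y)$ is non-increasing for $y\ge0$ when $\kappa\le1$. Both $C$ and $N$ eventually vanish, so $C\ge N$.

If $\lambda_u>0$, then $z_u>0$, and so $K(u)>u/\kappa$. Hence $K(u)\le f(u+b_u)$ for some $b_u\in\mathcal B$. The hypothesis on $f$ then gives $f(x+b_u)\ge K(u)-u+x$ for all $x\le u$. Since $f\ge0$,
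$$\sum_{u:\lambda_u>0}\lambda_uf(x+b_u)\ge C(x)\ge N(x)\qquad\text{for all }x\ge0.$$
Setting $x=Z$ and taking expectations proves (5). ∎

## Appendix B: Proof of Theorem 1

Write $W=W_\rho$. By definition,
$$W(\delta)=\max\{0,\ r(\delta)-\rho+W(\delta+1)\}.\tag{7}$$
Because $r\ge0$, it follows that
$$W(\delta+1)\le W(\delta)+\rho,\qquad W(\delta)\le r(\delta)+W(\delta+1).\tag{8}$$

**Step 1: The gain of $\pi_0$.** The condition in (3) is equivalent to $W(\Delta(t))=0$. The waiting times are bounded because $W$ is finitely supported.

Packet $i$ has age $x=b^*+T_i$ on delivery and age $y=x+F_i$ when its ACK returns. The first zero of $W$ at or after $y$ is $y+\tau_i$. Iterating (7) and (8), respectively, gives
$$\sum_{\delta=y}^{y+\tau_i-1}r(\delta)=W(y)+\rho\tau_i,\qquad\sum_{\delta=x}^{y-1}r(\delta)\ge W(x)-W(y).$$
The remaining terms of $R_i$ are nonnegative. Therefore
$$R_i\ge W(b^*+T_i)+\rho\tau_i.$$
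By (2) and the ergodic theorem, almost surely
$$\sum_{i<k}R_i\ge\rho\Big(k\mu+\sum_{i<k}\tau_i\Big)-o(k)=\rho D_k-o(k).$$
Also $D_k\ge k$ and $D_{k+1}-D_k=o(k)$ almost surely. Hence the lower limit of the time-average gain is almost surely at least $\rho$. Fatou's lemma gives $G(\pi_0)\ge\rho$.

**Step 2: The gain of an arbitrary schedule.** Let $M(x)=\max_{b\in\mathcal B}W(b+x)$. If packet $i$ is activated, it is used over one run of consecutive ages. The run starts at age $T_i+(b_i+P_i-D_i)$, which lies in $T_i+\mathcal B$. Its first $\nu$ slots therefore earn at most $\rho\nu+M(T_i)$, for every $\nu$.

Let $k(t)$ be the number of submissions before slot $t$ under zero waiting. No schedule submits more. On every sample path,
$$\sum_{s<t}r(\Delta(s))\le\rho t+W(\Delta(0))+\sum_{i<k(t)}M(T_i).$$
Almost surely $k(t)/t\to1/\mu$. The ergodic theorem and the reverse Fatou lemma, which applies because $r$ is bounded, give
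$$G_{\rm cl}\le\rho+\frac{\mathbb E[M(T)]}{\mu}.\tag{9}$$

**Step 3: The maximal inequality.** Apply Lemma 1 with $f(x)=W(T_{\min}+x)/\rho$ and $Z=T-T_{\min}$. Its hypothesis follows from (8). We have $m=\mu$ by (2), and $\mathbb E[Z]=\theta\mu$. Thus
$$\mathbb E[M(T)]\le\rho\mu\Big(1+\frac{e^\kappa-1+\theta}{\kappa}\Big).$$
For $\theta>0$, the choice $\kappa=\ln\omega(\theta)$ makes the fraction equal to $\omega(\theta)$. For $\theta=0$, let $\kappa\downarrow0$. Substituting into (9) gives $G_{\rm cl}\le(2+\omega(\theta))\rho$.

If $B=1$, then $M=W$. The same holds if $h$ is non-decreasing, since $W$ is then non-increasing. In both cases, (2) and (9) give $G_{\rm cl}\le2\rho$. ∎

**Extension to bounded gains.** Let $r\ge0$ be bounded, and fix $\sigma>G_{\rm bl}$. Let $r_j$ equal $r$ up to age $j$ and zero afterwards. By Step 1, the root of (2) for any nontrivial $r_j$ is at most $G_{\rm bl}$. Hence the surplus of $r_j$ at level $\sigma$ satisfies
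$$\max_b\mathbb E[W^{(j)}_\sigma(b+T)]\le\sigma\mu.$$
Step 3 applies with $m\le\mu$, and monotone convergence in $j$ gives
$$\mathbb E\big[\max_bW_\sigma(b+T)\big]\le(1+\omega(\theta))\sigma\mu.$$
In particular, $W_\sigma$ is finite at one age and hence at all ages. Step 2, with $\sigma$ in place of $\rho$, gives $G_{\rm cl}\le(2+\omega(\theta))\sigma$. Now let $\sigma\downarrow G_{\rm bl}$.

## Appendix C: Proof of Theorem 2

We construct a gain function with three distant peaks. A memory-blind policy can profit from only one of them, while an informed scheduler uses all three.

**Step 1: The instance.** Fix $w\in(1,e)$ and put $a=w\ln w-w+1$. Fix $p,q\ge0$ with $a+p+q=1$. Throughout, $n$ is a sufficiently large integer. The constants in $O(\cdot)$ depend only on $w,p,q$.

Let
$$\Phi(u)=\frac1w\Big(1+\frac1{wn}\Big)^u,$$
and let $J$ be a nonnegative integer random variable with $\Pr(J\le u)=\min\{1,\Phi(u)\}$ for $u\ge0$. Its largest value is $u^*=wn\ln w+O(1)$, so $u^*\le wn$. Summing a geometric series gives
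$$wn\,\Phi(u)-\sum_{v=0}^{u-1}\Phi(v)=n.\tag{10}$$
Consequently, $\mathbb E[J]=u^*-\sum_{v<u^*}\Phi(v)=an+O(1)$.

We need two further properties of $J$, valid for all integers $u$ and $j$:
$$\mathbb E\big[(wn-u+J)^+\,\mathbf 1\{J\le u\}\big]\le n,\tag{11}$$
$$wn\Pr(J\ge j)+j\le\max\{wn,j\}+1.\tag{12}$$
For $0\le u\le u^*$, the left side of (11) equals $wn\Pr(J\le u)-\sum_{v<u}\Phi(v)$, and (10) applies. It is zero for $u<0$ and non-increasing for $u\ge u^*$. Inequality (12) is immediate for $j\le0$ and for $j>u^*$. For the other values of $j$, it follows from
$$wn\,\Phi(j-1)\ge n\,e^{(j-1)/(wn+1)}\ge\frac{en(j-1)}{wn+1}\ge j-1.$$

Let the pairs $U_i=(T_i,F_i)$ be IID with the following law.

| Type | $(T,F)$ | Probability |
|---|---|---|
| fast | $(1,1)$ | $1/n^2$ |
| late | $(n^2,1)$ | $p/n$ |
| late-ACK | $(2,n^2)$ | $q/n$ |
| regular | $(2+J,1)$ | the remainder |

Then $\mu=n+O(1)$, and the jitter ratio tends to $a+p$. A packet is non-regular with probability at most $2/n$. Every packet that is not of the late type has $T\le3n$.

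The channel state is $c_i=(U_i,U_{i+1},U_{i+2})$, which is a finite ergodic Markov chain. Each ACK thus announces the next two delay pairs. Set $B=10n^2+1$ and
$$r(1)=n^3,\qquad r(5n^2)=wn,\qquad r(11n^2+8n)=n^2,$$
with $r=0$ elsewhere.

**Step 2: Memory-blind policies.** Fix such a policy, with buffer position $b$. Drop the index $i$ and write $T'=T_{i+1}$. The wait $\tau$ is a function of $(T,F)$, and $T'$ is independent of $(T,F)$. The packet is used from age $b+T$ to age $b+T+F+\tau+T'-1$. The latter is at most $b+\tau+2n^2+1$. We claim that, uniformly over policies,
$$\mathbb E[R-\tau]\le n+O(1).\tag{13}$$

*Case $b=0$.* Reaching the second peak requires $\tau\ge3n^2-1$, which exceeds the combined height of the last two peaks. Hence $R-\tau\le n^3\mathbf 1\{T=1\}$, whose mean is $n$.

*Case $1\le b<5n^2$.* The first peak is missed. If $\tau\ge4n^2$, then $R-\tau\le0$. Otherwise, only the second peak can be reached. Non-regular packets therefore contribute at most $2w$ to (13).

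For a regular packet, let $d=5n^2-b-T$. If $d<0$, then $R-\tau\le0$. If $d\ge0$ and $\tau<4n^2$, the peak is collected exactly when $T'\ge s$, where $s=d-\tau\le d$. By (12),
$$\mathbb E[R-\tau\mid T,F]\le wn\Big(\Pr(J\ge s-2)+\frac2n\Big)+s-d\le(wn-d)^++9.$$
For a regular packet, $d$ is distributed as $u-J$ with $u=5n^2-b-2$. Thus (11) gives (13).

*Case $b\ge5n^2$.* Only the third peak can be reached. Late and late-ACK packets contribute at most $(p+q)n\le n$. Any other packet needs $\tau+T'\ge n^2+5n$ to reach the peak, and we distinguish three ranges of $\tau$.

- If $\tau<5n$, the peak cannot be reached.
- If $5n\le\tau\le n^2$, the next packet must be late. The conditional mean of $R$ is at most $pn\le\tau$.
- If $\tau>n^2$, then $R\le\tau$.

This proves (13) in all cases. By (1),
$$G_{\rm bl}\le1+O(1/n).\tag{14}$$

**Step 3: A state-aware policy.** When packet $i$ is submitted, $c_{i-1}$ has revealed $U_i$ and $U_{i+1}$. Use the first applicable rule below.

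- If the packet is fast, set $b_i=0$ and $\tau_i=0$. It earns $n^3$.
- If it is late, late-ACK, or followed by a late packet, set $b_i=10n^2$ and $\tau_i=8n$. Its first age is at most $11n^2$ and its last is at least $11n^2+8n$. It earns $n^2$.
- Otherwise, set $b_i=5n^2-T_i$ and $\tau_i=0$. It earns $wn$.

The second rule is used with probability $(2p+q)/n+O(n^{-2})$, so the mean wait is $O(1)$. By (1),
$$G_{\rm opt}\ge1+w+2p+q-O(1/n).$$
For $\theta\le1-\sqrt e/2$, take $w=\omega(\theta)$, $p=0$, and $q=1-\theta$. For larger $\theta$, take $w=\sqrt e$, $p=\theta-1+\sqrt e/2$, and $q=1-\theta$. In both cases, $a+p=\theta$ and $1+w+2p+q=\ell(\theta)$. Together with (14), this proves (ii).

**Step 4: A schedule with a playout buffer.** Take $w=\omega(\theta)$, $p=0$, and $q=1-\theta$, and use zero waiting. Successive deliveries are then between $2$ and $n^2+3n$ slots apart.

Let $L=n^2+8n+1$, and divide time into frames. The first frame has length $L$. If frame $k$ contains $N_k$ deliveries, then frame $k+1$ has length $L+N_k-1$. By induction, every frame has length between $L$ and $2L$, and $1\le N_k\le L$.

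Plan to activate the packets delivered in frame $k$, in order, during the first $N_k$ slots of frame $k+1$. Choose their buffer positions so that the first $N_k-1$ packets have age $5n^2$ on activation and the last has age $10n^2$. These positions are nonnegative because $P_i-S_i\le3n+3L\le5n^2$. The total buffering equals the target age minus $T_i$, which is at most $B-1$.

Each of the first $N_k-1$ packets earns $wn$. The last stays active for $L$ slots, reaches the third peak, and earns $n^2$. Deliveries occur at long-run rate $1/\mu$. By the formula for the frame lengths, the number of frames per slot is asymptotically between $(1-1/\mu)/L$ and $1/L$. The plan therefore has gain at least
$$wn\Big(\frac1\mu-\frac1L\Big)+\frac{n^2}{L}\Big(1-\frac1\mu\Big)=w+1-O(1/n).$$

Now modify the plan. Send every fast packet with $b_i=0$ and activate it on delivery, overriding any activation planned for that slot. Such a packet earns $n^3$. It cancels its own planned run and spoils at most one other, for a loss of at most $2n^2$. Fast packets occur at rate $1/(n^2\mu)$, so the modification adds at least $(n-2)/\mu$. Hence
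$$G_{\rm cl}\ge2+w-O(1/n).$$
Together with (14) and Theorem 1, this proves (i).

**Step 5: The case $B=1$.** Let $F=1$, and let the $T_i$ be IID, equal to $n^2$ with probability $1/n$ and to $2$ otherwise. Define $c_i$ as before. Let $r(n^2+8n)=n^2$ be the only nonzero gain. Again $\mu=n+O(1)$.

The last case of Step 2, with ages reduced by $10n^2$, gives $G_{\rm bl}\le1+O(1/n)$. Consider the causal policy that sets $\tau_i=8n$ when $T_i$ or $T_{i+1}$ equals $n^2$, and $\tau_i=0$ otherwise. By (1), its gain is at least $2-O(1/n)$. Theorem 1 supplies the matching upper bound on the ratio, which proves (iii).

**Step 6: Distinct delay laws.** The model of [1] asks that different states have different delay laws. To meet this requirement, add one slot to $F_i$ with probability $\varepsilon_{c_i}$, where the numbers $\varepsilon_c$ are small and distinct.

Fix $n$. Truncating waits at $12n^2$ cannot reduce the gain, so only finitely many memory-blind policies matter. By (1), their gains are continuous in the $\varepsilon_c$, as are the gains of the policies in Steps 3 and 5. Step 4 is unaffected, since deliveries remain between $2$ and $L$ slots apart and $\mu=n+O(1)$. Choosing the $\varepsilon_c$ small enough for each $n$ preserves all three conclusions. ∎

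## Appendix D: Proof of Theorem 3

The two states are equally likely, and $\mu=(n+4)/2$. A packet with delay $n+1$ earns nothing, so waiting after it strictly reduces the gain.

A packet with delay $1$ is used at ages $1,\ldots,1+\tau+T_{i+1}$. It always earns $4/n$. It earns one more unit exactly when $T_{i+1}=n+1$ or $\tau\ge n-2$. Thus only $\tau=0$ and $\tau=n-2$ can be optimal for a memory-blind policy. By (1), their gains are
$$G_0(\alpha)=\frac{4/n+\alpha/2}{n+4},\qquad G_1=\frac{n+4}{2n(n+1)},$$
respectively. The second does not depend on $\alpha$.

The inequality $G_0(1)>G_1$ is equivalent to $(n+8)(n+1)>(n+4)^2$, which holds for $n\ge9$. Hence zero waiting is the unique best memory-blind policy for IID delay. At $\alpha=2/n$,
$$\frac{G_0(2/n)}{G_{\rm bl}}\le\frac{G_0(2/n)}{G_1}=\frac{10(n+1)}{(n+4)^2}<\frac{10}{n}.$$
This completes the proof. ∎
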